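# Optimal state feedback for non-regular and constrained differential-algebraic equations: existence and counterexamples

Claude

*Autonomous unpublished manuscript*

**Summary.** For the infinite-horizon linear-quadratic problem governed by a linear differential-algebraic equation (DAE), we seek a static state feedback whose closed loop has exactly one solution, namely the optimal one. We assume stabilizability and a stage cost that is nonnegative along solutions and definite in the free variables.

Without constraints, for any number of inputs and any pencil, a linear feedback of this kind exists if, and only if, the rank of $[sE-A,B]$ is at least the number of states. For square systems its closed loop is regular and has the least index attainable by linear state feedback.

For polyhedral constraints with the origin in their interior, we also assume detectability and that the constrained outputs have a vector relative degree, of any order. The same rank condition then yields an optimal Borel feedback on the whole feasible set. Uniqueness holds among locally square integrable solutions that remain in this set. The relative degree assumption cannot be dropped: without it there may be no optimal feedback, even for a single input.

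**Keywords:** differential-algebraic equation, optimal control, state feedback, state constraints, relative degree

## 1 Introduction

Let $E,A\in\mathbb R^{k\times n}$ and $B\in\mathbb R^{k\times m}$ be arbitrary, and consider

$$\boxed{\tfrac{\mathrm d}{\mathrm dt}Ex(t)=Ax(t)+Bu(t),\qquad (Ex)(0)=x^0.}\tag{DAE}$$

A *solution* is a pair $(x,u)\in\mathcal L^2_{\rm loc}(\mathbb R_{\ge0},\mathbb R^{n+m})$ for which $Ex$ is locally absolutely continuous and the equation holds almost everywhere (a.e.). The initial values that admit a solution form a subspace $\mathcal X$.

Let $S$ be symmetric, let $G\in\mathbb R^{p\times(n+m)}$, and let $\mathcal Y\subseteq\mathbb R^p$ be a closed convex polyhedron with $0$ in its interior. The optimal control problem is

$$\boxed{\text{Minimize }J=\int_0^\infty\begin{pmatrix}x\\u\end{pmatrix}^{\!\top}\!S\begin{pmatrix}x\\u\end{pmatrix}\mathrm dt\quad\text{subject to (DAE) and }\ y:=G\begin{pmatrix}x\\u\end{pmatrix}\in\mathcal Y\ \text{ a.e.}}\tag{OCP}$$

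The case $p=0$ is the unconstrained problem. Solutions with $y\in\mathcal Y$ a.e. are called *admissible*. We write $V(x^0)$ for the optimal value and $\mathcal X_f=\{x^0\in\mathcal X\mid V(x^0)<\infty\}$ for the *feasible set*.

A map $\kappa:\{x\mid Ex\in\mathcal X_f\}\to\mathbb R^m$ is an *optimal feedback* if, for every $x^0\in\mathcal X_f$, exactly one solution of (DAE) satisfies $u(t)=\kappa(x(t))$ a.e., and this solution solves (OCP). The equation $u=\kappa(x)$ includes the requirement that $x$ lies in the domain of $\kappa$. Our results are governed by the condition

$$\operatorname{rk}_{\mathbb R(s)}[sE-A,\ B]\ge n,\tag{R}$$

which every regular system satisfies.

Ilchmann, Leben, Witschel and Worthmann [1, Section 4] constructed a linear optimal feedback with regular closed loop for unconstrained, regular, single-input systems. They expected extensions to several inputs and to non-regular systems. They also named the constrained infinite-horizon problem as their long-term aim. We obtain three results on these questions.

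1. Under the analogues (A1)–(A3) of their assumptions, the unconstrained problem has a linear optimal feedback exactly when (R) holds. We describe all such feedbacks and show that they minimize the index when $k=n$. We also characterize the existence of a continuous optimal feedback (Theorem 2).
2. Under (R), (A1)–(A3), detectability and a vector relative degree of $y$, the constrained problem has an optimal feedback on the whole feasible set (Theorem 3). This covers input saturation for the detectable systems of [1], whatever their index.
3. Without the relative degree there may be no optimal feedback, however irregular it is allowed to be. This happens within the class of systems and constraints proposed in [1]. It also happens for a regular three-input DAE with input bounds only (Theorem 4).

The closest work on the unconstrained problem is by Petreczky and Zhuk [2]. They represent any DAE by an ordinary differential equation (ODE) and show that optimal solutions satisfy $u=Kx$ for some $K$. They point out that the closed loop may have further, non-optimal solutions, and they obtain uniqueness with an implicit controller $K_1x+K_2u=0$. Reis and Voigt [3] treat the problem with zero terminal state by Lur'e equations. Condition (R) comes from the study by Berger and Reis [4] of feedbacks that make a DAE autonomous. Here the feedback must in addition preserve all of $\mathcal X$ and produce prescribed dynamics.

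For constrained non-regular DAEs, Ilchmann, Witschel and Worthmann [5] prove stability of model predictive control. For ODEs with input constraints, Goebel and Subbotin [6] derive the optimal feedback by convex duality. For a DAE, however, an input bound can be a state constraint of arbitrarily high order. Regularity results such as Hager's [7] concern order one, and from order three on, contact points can accumulate [8].

Discontinuous feedback laws are known to be able to generate unwanted trajectories; see Piccoli and Sussmann [9]. We exclude these by proving that the value function is absolutely continuous along admissible trajectories in the feasible set. The use of tangential Hamiltonians on the faces of the constraint set follows the stratified approach to Hamilton–Jacobi equations [10]. To our knowledge, Theorem 3 and Theorem 4(i) are new for ODEs as well.

Section 2 transfers feedback laws from an augmented ODE to the DAE. Section 3 constructs the optimal law for this ODE, and Section 4 contains the main theorems. Appendix A collects standard facts, and Appendix B contains the longer proofs.

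**Notation:** $M^\dagger$ is the Moore–Penrose inverse, $|\cdot|$ is the Euclidean norm, and $\mathcal W^{r,2}$ is the usual Sobolev space. For a convex function $f$, the one-sided directional derivative is $f'(z;\delta)$. We fix a smooth function $\chi:\mathbb R_{\ge0}\to[0,1]$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

## 2 Differential-algebraic systems

The subspaces $\mathcal V_0=\mathbb R^{n+m}$, $\mathcal V_{i+1}=[A,B]^{-1}([E,0]\mathcal V_i)$ decrease to a limit $\mathcal V=[A,B]^{-1}([E,0]\mathcal V)$. Choose a basis matrix

$$[C,D]=\begin{bmatrix}C_x&D_x\\C_u&D_u\end{bmatrix}\in\mathbb R^{(n+m)\times(\hat n+\hat m)}$$

of $\mathcal V$ such that $\operatorname{im}D=\mathcal V\cap\ker[E,0]$. Then $F:=EC_x$ is injective with image $[E,0]\mathcal V$. Hence $F[\hat A,\hat B]=[A,B][C,D]$ defines the *augmented system*

$$\dot z=\hat Az+\hat Bv.\tag{1}$$

The following representation is known [2]. We include its short proof.

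**Proposition 1.**

(i) The solutions of (DAE) are exactly the functions $\binom xu=Cz+Dv$, where $v\in\mathcal L^2_{\rm loc}$ and $z$ solves (1) with $Fz(0)=x^0$. In particular, $z=F^\dagger Ex$ and $\mathcal X=\operatorname{im}F$.

(ii) The columns of $\Phi(s)=C(sI-\hat A)^{-1}\hat B+D$ are a basis of the kernel of $[sE-A,-B]$ over $\mathbb R(s)$. In particular, (R) is equivalent to $\hat m\le m$.

*Proof.* If a solution lies in $\mathcal V_i$ a.e., then $\frac{\mathrm d}{\mathrm dt}Ex\in[E,0]\mathcal V_i$ a.e., so the solution lies in $\mathcal V_{i+1}$ a.e. It therefore has the form $Cz+Dv$. For such functions $Ex=Fz$, and (DAE) reads $F\dot z=F(\hat Az+\hat Bv)$. This proves (i).

The same argument, with multiplication by $s$ in place of differentiation, shows that the columns of $\Phi$ span the kernel. They are independent because $\Phi(\infty)=D$. Hence $\hat m=n+m-\operatorname{rk}_{\mathbb R(s)}[sE-A,B]$. ∎

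The free variable $v$ may contain components of $x$ and derivatives of $u$, so a law $v=\varphi(z)$ is not yet a feedback for (DAE). Let $\mathcal D\subseteq\mathbb R^{\hat n}$ and $\varphi:\mathcal D\to\mathbb R^{\hat m}$. We say that $\kappa$ *realizes* $\varphi$ if

$$u=\kappa(x)\iff v=\varphi(z)\qquad\text{whenever }\tbinom xu=Cz+Dv,\ z\in\mathcal D.$$

For $x$ with $Ex\in F\mathcal D$, put $z=F^\dagger Ex$ and $\binom{x^\varphi}{u^\varphi}=Cz+D\varphi(z)$.

**Proposition 2.** Let $\varphi:\mathcal D\to\mathbb R^{\hat m}$ be any map.

(i) A matrix $K_0$ for which $D_u-K_0D_x$ is injective exists if, and only if, (R) holds. For any such $K_0$, the law $\varphi$ is realized by
$$\kappa(x)=u^\varphi+K_0(x-x^\varphi).\tag{2}$$

(ii) If $\operatorname{im}B\not\subseteq\mathcal X$, there are $K_1\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ such that $\varphi$ is realized by
$$\kappa(x)=u^\varphi+K_1(x-x^\varphi)+|x-x^\varphi|^2\,b.\tag{3}$$

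*Proof.* (i) Injectivity requires $\hat m\le m$. Conversely, let $\hat m\le m$. The restriction of $D_u$ to $\ker D_x$ is injective, so it extends to an injective map $\Delta:\mathbb R^{\hat m}\to\mathbb R^m$. Since $D_u-\Delta$ vanishes on $\ker D_x$, it equals $K_0D_x$ for some $K_0$. On $\mathcal V$ we have
$$u-\kappa(x)=(D_u-K_0D_x)(v-\varphi(z)),$$
which proves the claim.

(ii) Choose $b$ with $Bb\notin\mathcal X$. Choose $K_1$ such that $(x,K_1x)\in\mathcal V$ for all $x\in\operatorname{im}[C_x,D_x]$. If $(x,\kappa(x))\in\mathcal V$, subtraction gives $(0,|x-x^\varphi|^2b)\in\mathcal V$, and so $|x-x^\varphi|^2Bb\in\mathcal X$. Hence $x=x^\varphi$ and $\kappa(x)=u^\varphi$, that is, $v=\varphi(z)$. The converse is immediate. ∎

## 3 Optimal control

In the variables of (1), the stage cost is the quadratic form $\ell(z,v)$ with matrix

$$\hat S=[C,D]^\top S[C,D]=\begin{bmatrix}Q&H\\H^\top&R\end{bmatrix}.$$

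Put $\hat V(z)=V(Fz)$, and from now on let $\mathcal D=\{z\mid\hat V(z)<\infty\}$.

Write $y_i=c_iz+d_iv$. If $d_i\ne0$, set $r_i=0$ and $\gamma_i=d_i$. Otherwise let $r_i\ge1$ be the least integer, if there is one, with $\gamma_i:=c_i\hat A^{r_i-1}\hat B\neq0$. We use the following assumptions.

- **(A1)** $\hat S\succeq0$.
- **(A2)** $(\hat A,\hat B)$ is stabilizable.
- **(A3)** $R\succ0$.
- **(A4)** $(\hat A-\hat BR^{-1}H^\top,\ Q-HR^{-1}H^\top)$ is detectable.
- **(A5)** $y$ has a *vector relative degree*: all $r_i$ exist, and the matrix $\Gamma$ with rows $\gamma_i$ has full row rank.

For the systems of [1], (A1)–(A3) are the assumptions of the feedback theorem proved there. If $S\succ0$, then (A1), (A3) and (A4) hold. Assumption (A5) restricts neither the orders $r_i$ nor the number of faces of $\mathcal Y$.

Under (A1)–(A3), the unconstrained problem has the value $z^\top Pz$, and its unique optimal solutions are generated by $v=Lz$. The matrices $P$ and $L$ are recalled in Appendix A.

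In the rest of this section, (A1)–(A5) are assumed. Split $y=(y_\circ,y_+)$ into the components with $r_i=0$ and those with $r_i\ge1$, so that $y_+=C_+z$ for a matrix $C_+$. The projection $\mathcal Y_+$ of $\mathcal Y$ onto the $y_+$-coordinates is a polyhedron, and $C_+\mathcal D\subseteq\mathcal Y_+$. Fix finitely many inequalities that describe $\mathcal Y_+$, and call them the *state constraints*.

For $z$ with $C_+z\in\mathcal Y_+$, let $W(z)$ be the common kernel of the linear parts of the active state constraints. Define the subspace

$$\mathcal T(z)=\Bigl\{\delta\in\mathbb R^{\hat n}\Bigm|\text{some }W(z)\text{-valued polynomial }e\text{ has }e_i^{(j)}(0)=c_i\hat A^j\delta\text{ for all }i\text{ and }j<r_i\Bigr\}.$$

The coefficients of $e$ can be chosen separately for each $j$. By duality, $\delta\in\mathcal T(z)$ is therefore equivalent to

$$\sum_i a_ic_i\hat A^j\delta=0\quad\text{for all }a\in W(z)^\perp\setminus\{0\}\text{ and }0\le j<\min\{r_i\mid a_i\ne0\}.\tag{4}$$

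**Lemma 1.** For every $z\in\mathcal D$, the function $\hat V$ is finite and Lipschitz on a neighbourhood of $z$ in $z+\mathcal T(z)$.

The proof is in Appendix B. Since $\hat V$ is convex, $\hat V'(z;\cdot)$ is finite and sublinear on $\mathcal T(z)$. We may thus define

$$\mathcal U(z)=\{v\mid G(Cz+Dv)\in\mathcal Y,\ \hat Az+\hat Bv\in\mathcal T(z)\},$$
$$\mathcal H(z,v)=\ell(z,v)+\hat V'(z;\hat Az+\hat Bv),\qquad v\in\mathcal U(z).$$

The following chain rule is the central step.

**Proposition 3.** Let $(z,v)$ solve (1) with $v\in\mathcal L^2_{\rm loc}$.

(i) If $C_+z(t)\in\mathcal Y_+$ for all $t$, then $\dot z(t)\in\mathcal T(z(t))$ a.e.

(ii) If $(z,v)$ is admissible and $z(t)\in\mathcal D$ for all $t$, then
$$g(t):=\int_0^t\ell(z,v)\,\mathrm d\tau+\hat V(z(t))\tag{5}$$
is locally absolutely continuous, and $\dot g=\mathcal H(z,v)$ a.e.

**Lemma 2.** Let $z\in\mathcal D$. Then $\mathcal H(z,\cdot)$ is nonnegative on $\mathcal U(z)$ and has at most one zero there. If it has no zero, then $\operatorname{im}\hat B\not\subseteq\mathcal T(z)$.

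Both statements are proved in Appendix B. They allow us to define a law $\varphi$ on $\mathcal D$.

- If $\mathcal H(z,\cdot)$ has a zero in $\mathcal U(z)$, let $\varphi(z)$ be this zero.
- Otherwise call $z$ *exceptional*. Let $\varphi(z)$ be the first vector $v$, among $0$ and the standard basis vectors, with $\hat Az+\hat Bv\notin\mathcal T(z)$.

The second rule only prevents solutions from staying at exceptional points. Any other Borel choice of a non-tangential value would serve.

**Theorem 1.** Assume (A1)–(A5). The law $\varphi$ is Borel measurable, and $\varphi(z)=Lz$ near the origin. For every $z^0\in\mathcal D$, exactly one solution of (1) with $z(0)=z^0$ and $v\in\mathcal L^2_{\rm loc}$ satisfies
$$z(t)\in\mathcal D,\qquad v(t)=\varphi(z(t))\qquad\text{a.e.},\tag{6}$$
and this is the optimal solution.

*Proof.* By Lemma 4 in Appendix A, the optimal solution exists, is unique, and has constant $g$. Proposition 3 gives $v\in\mathcal U(z)$ and $\mathcal H(z,v)=0$ a.e. along it. By Lemma 2 it satisfies (6).

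Conversely, let $(z,v)$ satisfy (6). Then $C_+z(t)\in\mathcal Y_+$ for all $t$, by continuity. By Proposition 3(i), $z(t)$ is exceptional only on a null set. Hence $(z,v)$ is admissible and $\mathcal H(z,v)=0$ a.e. The function $g$ is nondecreasing and finite a.e., so $z(t)\in\mathcal D$ for all $t$. By Proposition 3(ii), $g$ is constant. Thus $(z,v)$ is the optimal solution.

Near the origin, $\hat V(z)=z^\top Pz$ and $Lz\in\mathcal U(z)$. The Riccati equation gives $\mathcal H(z,v)=(v-Lz)^\top R(v-Lz)$ there, so $\varphi(z)=Lz$.

Finally, $\hat V$ is lower semicontinuous, $\hat V'$ is a limit of difference quotients, and $\mathcal T$ takes finitely many values on Borel sets. Therefore $\{(z,v)\mid z\in\mathcal D,\ v\in\mathcal U(z),\ \mathcal H(z,v)=0\}$ is a Borel set. A function between Euclidean spaces with Borel graph has a Borel domain and is Borel measurable [11, Theorems 14.12 and 15.1]. The rule at exceptional points is Borel as well. ∎

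**Example 1.** Consider $0=x_1-u$, $\dot x_1=x_2$, $\dot x_2=x_3$ with $S=I$ and $|u|\le1$. Here $z=(x_1,x_2)$, $v=x_3$ and $r_1=2$.

For small $\varepsilon>0$, the point $(1-\varepsilon^3,\varepsilon)$ lies in $\mathcal D$. Any admissible solution from it has a time interval on which $x_2$ passes from $\varepsilon$ to $\varepsilon/2$ while $z\in[1-\varepsilon^3,1]\times[\varepsilon/2,\varepsilon]$. This interval has length at most $2\varepsilon^2$, so $|v|\ge1/(4\varepsilon)$ on a subset of positive measure. Thus $\varphi$ is unbounded near $(1,0)\in\mathcal D$, and the uniqueness in Theorem 1 does not follow from the Picard–Lindelöf theorem. ◇

## 4 Optimal state feedback

We begin with necessary conditions.

**Lemma 3.** Assume (A1)–(A3), and either $p=0$ or (A4). Let $\kappa$ be an optimal feedback.

(i) If $\kappa(x)=Kx$ near the origin, then
$$K(C_x+D_xL)=C_u+D_uL\qquad\text{and}\qquad\ker(D_u-KD_x)=\{0\}.\tag{7}$$
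In particular, (R) holds.

(ii) If $\kappa$ is continuous near the origin, then (R) holds or $\operatorname{im}B\not\subseteq\mathcal X$.

**Theorem 2.** Consider the unconstrained problem for an arbitrary system (DAE), and assume (A1)–(A3).

(i) A linear optimal feedback exists if, and only if, (R) holds. The feedback $u=Kx$ is optimal if, and only if, $K$ satisfies (7).

(ii) If $k=n$ and $K$ satisfies (7), then $sE-A-BK$ is regular. Its index is at most that of any regular pencil $sE-A-BK'$.

(iii) A continuous optimal feedback exists if, and only if, (R) holds or $\operatorname{im}B\not\subseteq\mathcal X$. It can then be chosen polynomial of degree at most two.

Both results are proved in Appendix B. For the feedbacks constructed in [1], $D_u-KD_x$ is the scalar $-\alpha$, so (7) explains the condition $\alpha\ne0$ found there.

**Example 2.** The non-regular system $\dot x_1=x_2$, $\dot x_3=u$, $0=x_3$ appears in [5, Example 11]. For $S=I$ we have $z=x_1$, $v=x_2$ and $L=-1$. All optimal solutions satisfy $u=0$, but the feedback $u=0$ leaves $x_2$ free. By (7), the linear optimal feedbacks are
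$$u=\alpha(x_1+x_2)+\beta x_3,\qquad\alpha\ne0,\quad\beta\in\mathbb R.$$
The closed-loop determinant is $\alpha(s+1)$. ◇

We now come to the main result.

**Theorem 3.** Consider (OCP) for an arbitrary system (DAE), and assume (A1)–(A5).

(i) A Borel optimal feedback that is linear near the origin exists if, and only if, (R) holds. It is given by (2), with $\varphi$ from Theorem 1. Its matrix near the origin satisfies (7).

(ii) A Borel optimal feedback that is continuous near the origin exists if, and only if, (R) holds or $\operatorname{im}B\not\subseteq\mathcal X$.

In both cases, the closed-loop solution from each $x^0\in\mathcal X_f$ satisfies the constraints and tends to zero.

*Proof.* Necessity is Lemma 3. For sufficiency, realize the law of Theorem 1 by (2) or (3). By Propositions 1 and 2, the closed-loop solutions correspond bijectively to the solutions of (1) and (6). Near the origin $\varphi(z)=Lz$, so (2) is linear and (3) is polynomial there. By Lemma 4, each optimal solution eventually follows the stabilizing law $v=Lz$. ∎

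**Corollary 1.** Let (DAE) be regular with $m=1$, and assume (A1)–(A4). Then the problem with the constraint $u_{\min}\le u\le u_{\max}$, where $u_{\min}<0<u_{\max}$, has a Borel optimal feedback.

*Proof.* Regularity gives (R) and $\hat m=1$. It also shows that the $u$-component of $\Phi(s)$ is not zero. A scalar output with nonzero transfer function satisfies (A5). ∎

Assumption (A5) cannot be omitted from Theorem 3, and Corollary 1 does not extend to arbitrary polyhedral constraints on several inputs.

**Theorem 4.** In each of the following classes there is a regular system that satisfies (A1)–(A4) with $S=I$ and for which no map $\kappa$ is an optimal feedback:

(i) single-input systems with four linear inequality constraints;

(ii) three-input systems with the constraints $|u_1|\le1$, $u_2\le1$, $u_3\le1$.

In both examples every feasible initial value has a unique optimal solution, by Lemma 4. The proof in Appendix B constructs a non-optimal solution whose restriction to $[\varepsilon,\infty)$ is optimal for every $\varepsilon>0$. A feedback that generates all optimal solutions must generate this one too.

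## 5 Conclusions and outlook

Under (A1)–(A3), the feedback theorem of [1] extends precisely to the systems that satisfy (R). With detectability and a vector relative degree, it extends further to polyhedral constraints of any order. Without a relative degree, unique solvability of (OCP) does not imply that an optimal feedback exists.

The constrained feedback is defined through the value function, and we have not addressed its computation or its robustness. The counterexamples use initial values on the boundary of the feasible set. We leave open which constraints outside (A5) admit an optimal feedback, and whether Theorem 3 holds for non-polyhedral convex sets $\mathcal Y$.

## Appendix A Standard facts on optimal control of ODEs

**Proposition 4** ([12, Chapter 10]). Under (A1)–(A3), the equation
$$\hat A^\top P+P\hat A+Q-(P\hat B+H)R^{-1}(P\hat B+H)^\top=0$$
has a smallest positive semidefinite solution $P$. The unconstrained optimal value is $z^\top Pz$. The optimal solution is unique and is generated by $v=Lz$, where $L=-R^{-1}(P\hat B+H)^\top$.

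**Lemma 4.** Assume (A1)–(A4).

(i) Solutions of finite cost satisfy $z(t)\to0$. In particular, $\hat A+\hat BL$ is Hurwitz.

(ii) $\hat V$ is convex and lower semicontinuous, and each $z^0\in\mathcal D$ has a unique optimal solution.

(iii) On an open ball $\mathcal B$ about $0$, we have $\hat V(z)=z^\top Pz$. Optimal solutions that start in $\mathcal B$ satisfy $v=Lz$.

(iv) Along an admissible solution from $z^0\in\mathcal D$, the function $g$ in (5) is nondecreasing. It is constant if, and only if, the solution is optimal.

*Proof.* Let $(A_0,Q_0)$ be the pair in (A4), and put $\bar v=v+R^{-1}H^\top z$. Choose $M$ such that $A_0-MQ_0$ is Hurwitz. Then
$$\ell=z^\top Q_0z+\bar v^\top R\bar v,\qquad\dot z=(A_0-MQ_0)z+MQ_0z+\hat B\bar v.$$
Consequently,
$$\|z\|^2_{\mathcal W^{1,2}}+\|v\|^2_{\mathcal L^2}\le\mathrm{const}\cdot(|z(0)|^2+J),$$
which gives (i).

The admissible solutions form a closed convex subset of $\mathcal W^{1,2}\times\mathcal L^2$, and $J$ is convex and continuous on it. Convexity of $\hat V$ follows, and weak compactness gives existence and lower semicontinuity. By the parallelogram identity, the difference of two minimizers has zero cost. It vanishes by the estimate above. This proves (ii).

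For small $z^0$, the unconstrained optimal solution stays small by (i) and is therefore admissible. This gives (iii). Part (iv) follows by concatenating solutions and using $\hat V\ge0$. ∎

We also use two classical theorems.

*Hoffman's bound* [13]. The nonempty solution sets of a linear inequality system depend Lipschitz continuously, in the Hausdorff distance, on the right-hand side. For $y_+\in\mathcal Y_+$, let $\Pi(a,y_+)$ be the point nearest to $a$ in $\{y_\circ\mid(y_\circ,y_+)\in\mathcal Y\}$. It follows that $\Pi$ is continuous and
$$|\Pi(y_\circ,\tilde y_+)-y_\circ|\le\mathrm{const}\cdot|\tilde y_+-y_+|\qquad\text{for }y\in\mathcal Y,\ \tilde y_+\in\mathcal Y_+.\tag{8}$$

*The Banach–Zarecki theorem* [14, Chapter IX]. A continuous monotone function on a compact interval that maps null sets to null sets is absolutely continuous.

## Appendix B Proofs

We first record how (A5) is used. Write $y^{(r)}=(y_i^{(r_i)})_i$, and let $\Theta$ have the rows $c_i\hat A^{r_i}$. Along (1),
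$$y_i^{(j)}=c_i\hat A^jz\quad(j<r_i),\qquad y^{(r)}=\Theta z+\Gamma v.$$

Take a vector $\delta$, functions $e_i\in\mathcal W^{r_i,2}(0,\tau)$ with $e_i^{(j)}(0)=c_i\hat A^j\delta$ for $j<r_i$, and a function $\eta\in\mathcal L^2((0,\tau),\ker\Gamma)$. Let $\Sigma(\delta,e,\eta)$ be the solution of (1) with
$$z(0)=\delta,\qquad v=\Gamma^\dagger(e^{(r)}-\Theta z)+\eta.$$
Its output is $y=e$. For fixed $\tau$,
$$\|z\|_{\mathcal L^\infty(0,\tau)}+\|v\|_{\mathcal L^2(0,\tau)}\le\mathrm{const}\cdot\bigl(|\delta|+\|e^{(r)}\|_{\mathcal L^2}+\|\eta\|_{\mathcal L^2}\bigr).\tag{9}$$
Every solution of (1) has this form, with $\eta=(I-\Gamma^\dagger\Gamma)v$.

### Proof of Lemma 1

Let $\xi^*=(z^*,v^*)$ be the optimal solution from $z$, with output $y^*$. Choose $\tau>0$ with $z^*(\tau)\in\mathcal B$. Choose $\varepsilon<\tau/2$ such that the state constraints inactive at $t=0$ remain inactive on $[0,2\varepsilon]$.

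For $\delta\in\mathcal T(z)$, take a polynomial $e^\delta$ as in the definition of $\mathcal T(z)$, depending linearly on $\delta$. Put $e_+(t)=\chi(t/\varepsilon)e^\delta(t)$. Adding $e_+$ to $y_+^*$ does not change the values of the state constraints that are active at $t=0$. The others have a uniform positive margin on $[0,2\varepsilon]$. Hence $y_+^*+e_+\in\mathcal Y_+$ for small $\delta$.

Put $e_\circ=\Pi(y_\circ^*,y_+^*+e_+)-y_\circ^*$. By (8), $e_\circ=O(|\delta|)$ uniformly. Then $\xi^*+\Sigma(\delta,e,0)$ starts at $z+\delta$ and is admissible on $[0,\tau]$. By (9), it ends in $\mathcal B$ if $\delta$ is small. Thus $\hat V(z+\delta)<\infty$.

A convex function that is finite near a point of an affine space is Lipschitz near that point within the space. ∎

### Proof of Proposition 3

*Step 1: tangency.* For each set $I$ of state constraints, let $T_I$ be the set of times at which exactly the constraints in $I$ are active. On $T_I$, the spaces $W(z(t))=W_I$ and $\mathcal T(z(t))=\mathcal T_I$ are constant. Let $T_I'$ consist of the non-isolated points of $T_I$. The finitely many Borel sets $T_I'$ cover $\mathbb R_{\ge0}$ up to a countable set.

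Let $0\ne a\in W_I^\perp$ and $j<\min\{r_i\mid a_i\ne0\}$. The function $a^\top y_+$ is $j$ times continuously differentiable, with $j$-th derivative $\sum_ia_ic_i\hat A^jz$. It is constant on $T_I$. If $j\ge1$, repeated use of Rolle's theorem shows that its $j$-th derivative vanishes on $T_I'$. By (4),
$$z(t)-z(t')\in\mathcal T_I\qquad\text{for }t,t'\in T_I'.\tag{10}$$
Almost every point of $T_I'$ is a limit of points of $T_I'$ from the right. Taking difference quotients proves (i).

*Step 2: continuity of $g$.* Under the hypotheses of (ii), $g$ is finite, nondecreasing and lower semicontinuous. It is therefore continuous from the left. By time invariance, it remains to prove right continuity at $0$.

Let $\xi^*=(z^*,v^*)$ be optimal from $z(0)$, and choose $\tau>0$ with $z^*(\tau)\in\mathcal B$. The difference $d=y-y^*$ satisfies $d_i^{(j)}(0)=0$ for $j<r_i$. For $\varepsilon<\tau/2$, put
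$$e_\varepsilon=\chi(\cdot/\varepsilon)\,d,\qquad\eta_\varepsilon=\mathbf 1_{[0,\varepsilon]}(I-\Gamma^\dagger\Gamma)(v-v^*),\qquad(z_\varepsilon,v_\varepsilon)=\xi^*+\Sigma(0,e_\varepsilon,\eta_\varepsilon).$$
This solution agrees with $(z,v)$ on $[0,\varepsilon]$. It is admissible on $[0,\tau]$, because its output is pointwise a convex combination of $y$ and $y^*$.

The vanishing initial derivatives give
$$\|d_i^{(j)}\|_{\mathcal L^2(0,2\varepsilon)}\le(2\varepsilon)^{r_i-j}\|d_i^{(r_i)}\|_{\mathcal L^2(0,2\varepsilon)},\qquad j\le r_i.$$
By Leibniz' rule, with a constant independent of $\varepsilon$,
$$\|e_\varepsilon^{(r)}\|_{\mathcal L^2}\le\mathrm{const}\cdot\|d^{(r)}\|_{\mathcal L^2(0,2\varepsilon)}\to0.$$
Also $\|\eta_\varepsilon\|_{\mathcal L^2}\to0$. By (9) and the continuity of $\hat V$ on $\mathcal B$,
$$g(0)\le g(\varepsilon)\le\int_0^\tau\ell(z_\varepsilon,v_\varepsilon)\,\mathrm dt+\hat V(z_\varepsilon(\tau))\longrightarrow\int_0^\tau\ell(z^*,v^*)\,\mathrm dt+\hat V(z^*(\tau))=g(0).$$

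*Step 3: absolute continuity.* By (10) and Lemma 1, each point of $T_I'$ has a neighbourhood and a constant $M$ such that
$$0\le g(t'')-g(t')\le\int_{t'}^{t''}\bigl(\ell(z,v)+M|\dot z|\bigr)\,\mathrm dt$$
for all $t'<t''$ in $T_I'$ within that neighbourhood. Countably many such neighbourhoods cover $T_I'$. Hence $g$ maps null subsets of $T_I'$ to null sets. The remaining times are countable, so $g$ maps all null sets to null sets. By Step 2 and the Banach–Zarecki theorem, $g$ is locally absolutely continuous.

*Step 4: the derivative.* For almost every $t\in T_I'$, we can compute $\dot g(t)$ along a sequence $t+h\in T_I'$ with $h\downarrow0$. Both $z(t+h)$ and $z(t)+h\dot z(t)$ lie in $z(t)+\mathcal T_I$, and they differ by $o(h)$. Lemma 1 gives
$$\hat V(z(t+h))=\hat V(z(t))+h\,\hat V'(z(t);\dot z(t))+o(h).$$
Thus $\dot g(t)=\mathcal H(z(t),v(t))$. ∎

### Proof of Lemma 2

Let $v\in\mathcal U(z)$. Let $e$ be a $W(z)$-valued polynomial associated with $\hat Az+\hat Bv\in\mathcal T(z)$, and put $\bar y=G(Cz+Dv)$. For small $t$, define
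$$y_+(t)=C_+z+\int_0^te\,\mathrm d\tau\in\mathcal Y_+,\qquad y_\circ(t)=\Pi(\bar y_\circ,y_+(t)).$$
Then $y_i^{(j)}(0)=c_i\hat A^jz$ for $j<r_i$, and $y^{(r)}(0)=\Theta z+\Gamma v$. Hence
$$(\tilde z,\tilde v)=\Sigma\bigl(z,y,(I-\Gamma^\dagger\Gamma)v\bigr)$$
is admissible for small times, and $\tilde v$ is continuous with $\tilde v(0)=v$.

The $W(z)$-valued polynomial $y_+(t+\cdot)-y_+(\cdot)$ shows that $\tilde z(t)-z\in\mathcal T(z)$. Divide the inequality
$$\int_0^t\ell(\tilde z,\tilde v)\,\mathrm d\tau+\hat V(\tilde z(t))-\hat V(z)\ge0$$
by $t$ and let $t\downarrow0$. Lemma 1 gives $\mathcal H(z,v)\ge0$. By (A3), $\mathcal H(z,\cdot)$ is strictly convex on the convex set $\mathcal U(z)$, so it has at most one zero.

For the last assertion, suppose first that there is a vector $0\ne a\in W(z)^\perp$. Put $j+1=\min\{r_i\mid a_i\ne0\}$. By (A5),
$$\sum_ia_ic_i\hat A^j\hat B=\sum_{r_i=j+1}a_i\gamma_i\ne0.$$
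So $\operatorname{im}\hat B\not\subseteq\mathcal T(z)$ by (4).

Otherwise $\mathcal T(z)=\mathbb R^{\hat n}$, and we show that a zero exists. Let $(z_h,v_h)$ be the mean over $[0,h]$ of the optimal solution $(z^*,v^*)$ from $z$. This pair satisfies the constraints, $z_h\to z$ as $h\downarrow0$, and $z^*(h)=z+h(\hat Az_h+\hat Bv_h)$. Convexity of $\ell$ and $\hat V$ gives
$$\ell(z_h,v_h)+\hat V'(z;\hat Az_h+\hat Bv_h)\le\frac1h\Bigl(\int_0^h\ell(z^*,v^*)\,\mathrm dt+\hat V(z^*(h))-\hat V(z)\Bigr)=0.$$
Since $R\succ0$ and $\hat V'(z;\cdot)$ is Lipschitz, $v_h$ stays bounded. Any limit point $v$ lies in $\mathcal U(z)$ and satisfies $\mathcal H(z,v)\le0$. It is therefore a zero. ∎

### Proof of Lemma 3

In both cases, every small $z^0$ lies in $\mathcal D$ and has the unique optimal solution $v=Lz$. A closed-loop solution on a bounded interval that ends in $\mathcal D$ can be continued by the optimal solution.

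(i) Evaluating $u=Kx$ at $t=0$ along small optimal solutions gives the first condition in (7). On $\mathcal V$ we then have $u-Kx=(D_u-KD_x)(v-Lz)$.

Suppose that $v_0\ne0$ is a small vector in $\ker(D_u-KD_x)$. Applying $v=Lz+v_0$ on $[0,1]$ gives a nonzero closed-loop solution from $z^0=0$. This contradicts the optimality of $\kappa$.

(ii) Suppose that $\hat m>m$ and $\operatorname{im}B\subseteq\mathcal X$. Since $\mathcal V=[A,B]^{-1}\mathcal X$, we have $\{0\}\times\mathbb R^m\subsetneq\operatorname{im}D$. So there is $\bar x\ne0$ with $(\bar x,0)\in\operatorname{im}D$.

For a small constant $a$ and small $z$, put $x=C_xz+a\bar x$. Then $(x,\kappa(x))=Cz+Dv_a(z)$ with a continuous function $v_a$. Peano's theorem gives a local solution of $\dot z=\hat Az+\hat Bv_a(z)$, $z(0)=0$. Different values of $a$ give different closed-loop solutions from $x^0=0$, a contradiction. ∎

### Proof of Theorem 2

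Apply Proposition 2 to $\varphi(z)=Lz$. Together with Proposition 4 and Lemma 3, this proves (iii) and the existence statement in (i). If $K$ satisfies (7), then (2) with $K_0=K$ is the map $x\mapsto Kx$. This completes (i).

For (ii), put $\Delta(s)=[-K,I]\Phi(s)$. This matrix is proper, and $\Delta(\infty)=D_u-KD_x$ is injective. Since $k=n$ implies $\hat m\ge m$, the matrix $\Delta$ is square and has a proper inverse.

If $(sE-A-BK)x=0$ over $\mathbb R(s)$, then $\binom x{Kx}=\Phi v$ for some $v$, by Proposition 1(ii). Multiplying by $[-K,I]$ gives $\Delta v=0$, so $x=0$. Thus the closed loop is regular.

Write $Z_K=(sE-A-BK)^{-1}$, and let $K'$ be any matrix with regular closed loop. Both $\binom I{K}Z_{K}$ and $\binom I{K'}Z_{K'}$ are right inverses of $[sE-A,-B]$. Therefore
$$\tbinom I{K'}Z_{K'}-\tbinom IKZ_K=\Phi Y$$
for a rational matrix $Y$. Multiplying by $[-K,I]$ gives $\Delta Y=(K'-K)Z_{K'}$. Hence
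$$Z_K=\bigl(I-[I,0]\,\Phi\,\Delta^{-1}(K'-K)\bigr)Z_{K'},$$
where the first factor is proper. By the Weierstraß form, the index of $sE-A-BK$ is the least $\nu\ge0$ for which $s^{1-\nu}Z_K$ is proper. The claim follows. ∎

### Proof of Theorem 4

The construction uses self-similar versions of the Euler spline and of a decaying cardinal null spline. These functions are classical in Landau's problem on derivatives [15, 16].

*Step 1: a spline that emerges from zero.* For $h\ge0$, let $f_h$ be the solution of
$$\prod_{i=1}^4\Bigl(\frac{\mathrm d}{\mathrm d\tau}+ih\Bigr)f_h=\operatorname{sgn}\sin\pi\tau,\qquad f_h(\tau+1)=-f_h(\tau),$$
where $i$ is the integer product index. Its Fourier coefficients are supported on the odd integers $j$ and are $O(|j|^{-5})$ uniformly in $h$. Hence $f_h\to f_0$ uniformly as $h\downarrow0$.

On $[0,1]$ we have $f_0(\tau)=(\tau^4-2\tau^3+\tau)/24$, whose only maximum point is $1/2$. For small $h>0$, the function $f_h$ therefore attains $\max|f_h|$ at a point $\tau_h\in(0,1)$, and $\tau_h\to1/2$. Put
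$$\lambda=\mathrm e^h,\qquad t_j=\lambda^{j+\tau_h}\ \ (j\in\mathbb Z),\qquad c=h^4f_h(\tau_h),\qquad\sigma(t)=h^4t^4f_h(h^{-1}\ln t).$$
Then $\sigma$ and its first three derivatives vanish at $0$, and
$$\sigma^{(4)}=(-1)^j\ \text{ on }(\lambda^j,\lambda^{j+1}),\qquad|\sigma(t)|\le ct^4,\qquad\sigma(t_j)=(-1)^jct_j^4.\tag{11}$$

*Step 2: a multiplier.* As $h\downarrow0$, dominated convergence gives
$$h^{-3}\sum_{j\ge0}\bigl(-\tfrac1{10}\bigr)^j(t_j-1)^3\longrightarrow\sum_{j\ge0}\bigl(-\tfrac1{10}\bigr)^j\bigl(j+\tfrac12\bigr)^3<\tfrac18-\tfrac{27}{80}+\tfrac{125}{800}<0.$$
Fix $h$ so small that the left-hand side is negative and $(1+\lambda)^3<10$. The power series $\sum_{j\ge0}(-q)^j(t_j-1)^3$ is positive at $q=0$, so it has a zero $q\in(0,1/10)$. Note that $q\lambda^4<1$. For $t>0$, define
$$\psi(t)=\frac16\sum_{j\in\mathbb Z}(-q)^j\max\{t_j-t,0\}^3.$$
This is a twice continuously differentiable cubic spline with $\psi(1)=0$ and $\psi(\lambda t)=-q\lambda^3\psi(t)$. Its third derivative, taken right continuous, never vanishes and jumps by $(-q)^j$ at $t_j$.

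We claim that $\psi<0$ on $(1,\lambda)$. The series for $\psi(t_0)$ alternates and starts with a negative term. The ratio of the moduli of consecutive terms is at most $q(1+\lambda)^3<1$. So $\psi(t_0)<0$.

If $\psi$ had a zero in $(1,\lambda)$, it would have at least $2l+1$ zeros in $[1,\lambda^l]$ for every $l\in\mathbb N$. By Rolle's theorem, $\psi''$ would have at least $2l-1$ zeros there. But $\psi''$ consists of $l+1$ nonconstant affine pieces on this interval, which is a contradiction for $l=3$. This proves the claim. With (11) we obtain
$$\psi\,\sigma^{(4)}=-|\psi|\quad\text{a.e.}\tag{12}$$

*Step 3: the system for (i).* Fix an integer $N\ge5$ with $q\lambda^N>1$. Consider
$$w^{(4)}=u,\qquad\bigl(\tfrac{\mathrm d}{\mathrm dt}+1\bigr)^{N+1}\zeta=0,\qquad|u|\le1,\qquad|w|\le1+\zeta,$$
with state $x=(w,\dots,w^{(3)},\zeta,\dots,\zeta^{(N)})$ and $S=I$. Assumptions (A1)–(A4) hold. Appending a variable $x_*$ with the equation $0=x_*$ gives the nontrivial algebraic part required in [1] and changes nothing below.

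Let $\theta$ be the cubic Taylor polynomial of $\sigma$ at $1$. Put $w_0=\sigma$ on $[0,1]$, and $w_0(t)=\chi(t/T)\theta(t)$ for $t\ge1$, where $T>1$. On $[1,\infty)$ we have $w_0^{(4)}=O(1/T)$ uniformly. Fix $T$ so large that $|w_0^{(4)}|\le1$.

Let $\beta$ be the Taylor polynomial of degree $N-1$ of $\mathrm e^t(ct^4-1)$ at $0$. The function $\rho=1+\mathrm e^{-t}\beta$ equals $ct^4+O(t^N)$ near $0$ and tends to $1$ at infinity. Thus $(|w_0|-\rho)\mathrm e^tt^{-N}$ has a finite upper bound $M$ on $(0,\infty)$. Put $\zeta(t)=\mathrm e^{-t}(\beta(t)+Mt^N)$. Then, for some $M_1>0$,
$$|w_0|\le1+\zeta\ \text{ on }\mathbb R_{\ge0},\qquad1+\zeta(t)\le ct^4+M_1t^N\ \text{ on }[0,1].\tag{13}$$

Let $x^0$ consist of zero initial data for $w$ and the initial data of this $\zeta$. From $x^0$, both $w_0$ and $w=0$ are admissible. The cost is $\|w\|^2_{\mathcal W^{4,2}}$ plus a finite constant, so the optimal solution is $w=0$.

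*Step 4: a closed condition that depends only on the germ at $0$.* For an admissible $w$ from $x^0$, put $d=w-\sigma$ and
$$\Lambda_w=\psi d'''-\psi'd''+\psi''d'-\psi'''d\qquad\text{on }(0,1].$$
Between the points $t_j$, (12) gives $\dot\Lambda_w=\psi u+|\psi|\ge0$. By (11) and (13), the jump at $t_j\le1$ is
$$q^j\bigl(ct_j^4-(-1)^jw(t_j)\bigr)\ge-M_1q^jt_j^N.\tag{14}$$

Put $\mu(t)=M_1\sum_{t_j\le t}q^jt_j^N$. Since $q\lambda^N>1$, this sum is finite and tends to $0$ as $t\downarrow0$. The function $\Lambda_w+\mu$ is nondecreasing. Hence $\Lambda_w(0+)$ exists in $[-\infty,\infty)$, and
$$\Lambda_w(0+)\ge0\iff\Lambda_w(t)+\mu(t)\ge0\ \text{ for all }t\in(0,1].\tag{15}$$

Let $\mathcal C$ be the set of admissible $w$ of finite cost that start at $x^0$ and satisfy (15). By the right-hand condition, $\mathcal C$ is closed and convex in $\mathcal W^{4,2}$. It contains $w_0$, because $\Lambda_{w_0}=0$.

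The set $\mathcal C$ does not contain $0$. Indeed, $\Lambda_0$ is nondecreasing, and the sum of its jumps $cq^jt_j^4$ over $j<0$ diverges because $q\lambda^4<1$. Thus $\Lambda_0(0+)=-\infty$.

*Step 5: the unwanted solution.* Let $\bar w$ minimize the cost over $\mathcal C$, and let $(\bar x,\bar u)$ be the corresponding solution. It is not optimal from $x^0$, since $\bar w\ne0$.

Let $\varepsilon>0$. Replacing $\bar w$ on $[\varepsilon,\infty)$ by the optimal solution from $\bar x(\varepsilon)$ preserves the left-hand condition in (15), and so gives another element of $\mathcal C$. By minimality, $(\bar x,\bar u)$ restricted to $[\varepsilon,\infty)$ is itself the unique optimal solution from $\bar x(\varepsilon)$.

An optimal feedback $\kappa$ would therefore satisfy $\bar u=\kappa(\bar x)$ a.e. on $[\varepsilon,\infty)$ for every $\varepsilon>0$, and hence a.e. on $\mathbb R_{\ge0}$. Its closed loop would have a non-optimal solution from $x^0$. This contradiction proves (i).

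*Step 6: the system for (ii).* Rename $u$ as $u_1$. Add the state variables $e_\pm,e_\pm',\dots,e_\pm^{(N+1)}$, linked by differentiation, and the equations
$$0=w-\zeta+e_+-u_2,\qquad0=-w-\zeta+e_--u_3.$$
The resulting pencil is block triangular with regular diagonal blocks. The augmented system consists of three integrator chains and the stable equation for $\zeta$. Hence (A1)–(A4) hold with $S=I$.

Impose only $|u_1|\le1$, $u_2\le1$ and $u_3\le1$. Extend $x^0$ by $e_\pm^{(j)}(0)=0$ for $j\le N$. The solution $w=w_0$, $e_\pm=0$ is admissible and has a finite cost $J_0$. Every admissible solution of cost at most $J_0$ satisfies $|e_\pm(t)|\le J_0^{1/2}t^N$ on $[0,1]$, and therefore
$$|w(t)|\le ct^4+(M_1+J_0^{1/2})t^N\qquad\text{on }[0,1].$$

Thus (14) holds for these solutions with a larger $M_1$. Define $\mathcal C$ as before, with the additional condition $J\le J_0$. It is nonempty, closed and convex. Its minimizer has $w\ne0$ and is optimal on every interval $[\varepsilon,\infty)$, as in Step 5.

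The problem from $x^0$ is invariant under the map that changes the signs of $w$ and $u_1$ and exchanges $(e_+,u_2)$ with $(e_-,u_3)$. Its unique optimal solution therefore has $w=0$. The contradiction of Step 5 applies again. ∎
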